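# Bicriteria Coverage in Bounded Depth: A Tight Trade-off for Large Approximation Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the parallel time needed for bicriteria coverage. The input is the incidence matrix of $n$ sets over $n$ elements, and the task is to choose at most $\alpha k$ sets that cover a $1-\epsilon$ fraction of what the best $k$ sets cover. Our model is randomized polynomial-size AND/OR circuits of unbounded fan-in, which simulate CRCW PRAMs. For $1/n\le\epsilon\le1/4$ and $2^{\sqrt{\log n\log\log n}}\le\alpha\le n^{c}$, where $c>0$ is an absolute constant, we show that the optimal depth is

$$\Theta\left(\frac{\log n}{\log\alpha}\cdot\left(1+\frac{\log(1/\epsilon)}{\log\alpha}\right)\right).$$

The lower bound is unconditional. It also shows that the best approximation ratio for set cover in depth $d$ is $n^{\Theta(1/\sqrt d)}$, for every $d$ between a large constant and a small multiple of $\log n/\log\log n$. In this range, the two nested loops of parallel greedy algorithms are therefore both necessary. Extending the set cover bound to substantially smaller $\alpha$ would separate $\mathsf P$ from $\mathsf{NC}^1$.

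## 1 INTRODUCTION

Coverage is the basic example of monotone submodular maximization. There are $n$ *items*, each a subset of a universe of $n$ *elements*, and $f(S)$ counts the elements covered by a family $S$ of items. Let OPT be the largest value of $k$ items. An $(\alpha,\epsilon)$*-solution* is a family of at most $\alpha k$ items with value at least $(1-\epsilon)\mathrm{OPT}$. Set cover is the limiting case in which everything must be covered.

Epasto, Mirrokni and Zadimoghaddam [11] asked how much interaction can be saved by allowing $\alpha>1$. They obtained $\alpha=O(r/\epsilon^{1/r})$ in $r$ distributed rounds. They also gave a coverage instance showing that one round of summaries requires $\alpha=\Omega(1/\epsilon)$.

For large $\alpha$, their algorithm takes about $1+\log(1/\epsilon)/\log\alpha$ rounds, and each round contains a sequential greedy computation. Sampling reduces that inner computation to about $\log n/\log\alpha$ parallel steps. The total parallel time is the product of the two quantities.

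Such nested loops go back to the first parallel set cover algorithms [6]. The outer loop lowers a threshold on marginal value, and the inner loop resolves overlaps among the items above the threshold. An algorithm that sees the entire instance might work on several thresholds at once, or avoid thresholds altogether. The lower bounds in Table 1 from earlier work leave this open, because they limit what an algorithm can see.

| Source | Model | Result |
|---|---|---|
| [11] | $r$ distributed rounds | $\alpha=O(r/\epsilon^{1/r})$ |
| [11] | one round of summaries | $\alpha=\Omega(1/\epsilon)$ |
| [13] | $d$ rounds of local communication | covering ratio at least $n^{\Omega(1/d^2)}/d$ |
| [4] | value queries to a submodular function | $\tilde\Omega(\log n)$ rounds for a constant factor |
| Theorems 2.2 and 3.2* | circuits, explicit input | depth $\Theta\big(\frac{\log n}{\log\alpha}(1+\frac{\log(1/\epsilon)}{\log\alpha})\big)$ |
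| Corollary 3.3* | depth-$d$ circuits, explicit input | set cover ratio $n^{\Theta(1/\sqrt d)}$ |

Table 1: Earlier bounds and ours (*). Ours are for polynomial size and the parameter ranges given in the abstract.

We work with circuits of unbounded fan-in AND and OR gates, with free negations. The input is the incidence matrix, and the *size* is the number of wires. A randomized circuit is a distribution over circuits. It may depend on $n,k,\alpha,\epsilon$, and it must succeed with probability at least $2/3$ on every input.

A CRCW PRAM with polynomially many processors, $O(\log n)$-bit words and time $d$ has circuits of polynomial size and depth $O(d)$ [21]. Our lower bounds therefore apply to it. Throughout, logarithms are binary and $n$ is sufficiently large.

**Our Contributions.** We prove that the product of the two loop lengths is the optimal depth when $2^{\sqrt{\log n\log\log n}}\le\alpha\le n^c$ and $1/n\le\epsilon\le1/4$. The upper bound combines known ideas. The new result is the lower bound.

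For set cover in the same range of $\alpha$, the depth is $\Theta((\log n/\log\alpha)^2)$. The lower bound holds even for estimating the value of the linear programming relaxation. At the end of the range, it shows that depth $\Omega(\log n/\log\log n)$ is needed for a ratio as weak as $2^{\sqrt{\log n\log\log n}}$.

There is a reason for the range to end there. Every function in $\mathsf{NC}^1$ has polynomial-size circuits of depth $O(\log n/\log\log n)$ [9], and greedy achieves ratio $1+\ln n$ in polynomial time. So the quadratic bound for any $\alpha\ge1+\ln n$ with $\log\alpha=o(\sqrt{\log n\log\log n})$ would prove $\mathsf P\not\subseteq\mathsf{NC}^1$. A similar barrier applies to unrestricted MapReduce with polynomial memory per machine [19], and we claim no lower bound for that model.

The difficulty in the proof is a shortage of variables. A random restriction that preserves a gap of $\alpha$ naturally shrinks the instance by a power of $\alpha$, so only about $\log n/\log\alpha$ such restrictions are available. We build a restriction that shrinks the surviving instance by $\alpha^{O(1)}$ but removes $\Omega(\log n/\log\alpha)$ layers of the circuit. It uses up one class of items and leaves the other classes available for later.

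### 1.1 Related Work

Parallel set cover and positive linear programming have long been known to admit polylogarithmic depth [6, 16]. Exact positive linear programming is $\mathsf P$-complete [22]. The exponent $O(1/\sqrt d)$ appears in the $d$-round dominating set algorithm of Kuhn and Wattenhofer [14]. With unbounded messages and free local computation, $d$ rounds achieve ratio $n^{O(1/d)}$ for covering programs [13]. Our bound is thus stronger, as a function of $n$, than any bound that follows from locality alone.

Round trade-offs are also known for distributed coverage on worst-case partitions [2] and for streaming set cover [3, 8]. Chen and Flum [10] proved unconditional inapproximability of clique for bounded-depth circuits.

Our proof builds on two techniques. The first is the switching lemma of Håstad [12], in the encoding form of Razborov [17], with decision trees that open vertices as in Beame [5]. The second comes from Rossman's clique lower bound [18]. He compares a planted subgraph with a random one, and breaks gates into binary steps to find an intermediate gate that depends on a medium-sized pattern. Lemma 3.7 adapts that idea to polynomial degree.

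## 2 ALGORITHM NESTEDSAMPLING

The outer loop of Algorithm 1 shrinks the gap to OPT geometrically, as in [11]. The inner loop is the sample-and-prune method of Kumar et al. [15].

We use approximate counting [1, 20]. For every $\tau>0$ there is a circuit of constant depth and polynomial size that outputs 0 if fewer than $\tau$ of its inputs are 1, and outputs 1 if at least $2\tau$ are. We call it a $\tau$*-counter*. Running counters for all powers of two estimates a count within a factor of 4.

Set $A=\alpha^{1/3}$, $m=4kA^2$, $r=\lceil\log_A(4/\epsilon)\rceil$ and $T=\lfloor\log_A n\rfloor+1$.

> **Algorithm 1: NestedSampling**, for a guess $V$ of OPT
>
> 1. Let $S=\emptyset$.
> 2. For $i=1,\dots,r$, let $\tau_i=V/(kA^i)$, let the pool $P$ contain all items, and repeat the following step $T$ times, skipping it if $P=\emptyset$.
>    - Find $p\in[m/|P|,\,4m/|P|]$. Add each item of $P$ to $S$ independently with probability $\min(1,p)$.
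>    - Apply a $\tau_i$-counter to the uncovered elements of each item in $P$. Remove the item from $P$ if the answer is 0.
> 3. Return $S$.

We run the guesses $V=1,2,4,\dots,2^{\lceil\log n\rceil}$ in parallel and output the union of the results.

### 2.1 Analysis

**Lemma 2.1.** *Except with probability $2e^{-A/2}$, a step of iteration $i$ adds at most $8m$ items, and it either increases $f(S)$ by at least $2kA\tau_i$ or shrinks the pool by a factor greater than $A$.*

We first derive the guarantee from the lemma.

**Theorem 2.2.** *For $\log^{10}n\le\alpha\le n$ and $1/(2n)\le\epsilon<1$, a randomized circuit of polynomial size and depth $O\big(\frac{\log n}{\log\alpha}(1+\frac{\log(1/\epsilon)}{\log\alpha})\big)$ finds an $(\alpha,\epsilon)$-solution with probability at least $1-1/n$.*

*Proof.* Each step has constant depth, so the depth is $O(rT)$. There are $O(\log^3n)$ steps over all guesses, and with probability at least $1-1/n$ the conclusion of Lemma 2.1 holds for all of them. The output then has $O(kA^2\log^3n)\le\alpha k$ items.

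Assume $\mathrm{OPT}>0$ and take the guess with $\mathrm{OPT}\le V<2\,\mathrm{OPT}$. We claim that $\mathrm{OPT}-f(S)\le2k\tau_i$ after iteration $i$. This holds for $i=0$, where $\tau_0=V/k$.

If a step of iteration $i$ gains $2kA\tau_i=2k\tau_{i-1}$, then $f(S)\ge\mathrm{OPT}$ from that point on. Otherwise the pool is empty after $T$ steps. Every marginal value is then below $2\tau_i$, and submodularity gives the claim. The final gap is at most $2V/A^r\le\epsilon\,\mathrm{OPT}$. □

**Proof of Lemma 2.1.** The bound on the number of added items is a Chernoff bound. If $p\ge1$, the pool becomes empty.

Otherwise, reveal the coins in a fixed order. Call an item *useful* if its marginal value just before its coin is revealed is at least $\tau_i$. By submodularity, every item that stays in the pool is useful. The coins of successive useful items are independent. Hence the probability that there are at least $|P|/A$ useful items, but fewer than $m/(2A)=2kA$ of them are sampled, is at most $e^{-kA/2}$. Each sampled useful item gains at least $\tau_i$. □

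## 3 HARDNESS RESULTS

The lower bounds follow from one gap theorem. From now on, $r$ and $T$ are free parameters.

**Theorem 3.1.** *Let $s\ge n$ and $\alpha\ge1$, and let $r,T$ be positive integers. Put $L=\lceil10\log s\rceil$ and $\Lambda=\alpha L^T$, and suppose that $\Lambda^{1000(r+T)}\le n$. There is a $k$ such that no randomized circuit of size $s$ and depth $rT$ distinguishes the following two cases.*

- **Yes:** *some $k$ items cover all elements.*
- **No:** *every element lies in some item, but there is a set $R^*$ of at least $\frac78\Lambda^{-330(r-1)}n$ elements of which each item contains at most $|R^*|/(8\alpha k)$.*

**Theorem 3.2.** *There is a constant $c>0$ with the following property. Let $s\ge n$, $1/n\le\epsilon\le1/4$ and $1<\alpha\le n^c$, and suppose that $(\log\alpha)^2\ge\frac12\log n\log\log s$. Then for some $k$, every randomized circuit of size $s$ that finds $(\alpha,\epsilon)$-solutions has depth at least*

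$$c\,\frac{\log n}{\log\alpha}\left(1+\frac{\log(1/\epsilon)}{\log\alpha}\right).$$

*Proof.* Append a $1.5\alpha k$-counter for the chosen items and a $1.5\epsilon n$-counter for the uncovered elements. Accept if both output 0. This adds constant depth, and the new size is $s^{O(1)}$. We apply Theorem 3.1 to this size, with $3\alpha$ in place of $\alpha$ and with

$$T=\left\lfloor\frac{\log n}{10^4\log\alpha}\right\rfloor,\qquad r=1+\left\lfloor\frac{\log(1/(4\epsilon))}{10^4\log\alpha}\right\rfloor .$$

Since $\log L\le2\log\log s$, the assumption on $\alpha$ gives $L^T\le\alpha$, and so $\Lambda\le\alpha^3$. Also $r\le T+1$. Therefore $\Lambda^{1000(r+T)}\le\alpha^{9000T}\le n$ and $\Lambda^{-330(r-1)}\ge4\epsilon$.

A Yes instance is accepted with probability at least $2/3$. In a No instance, any $3\alpha k$ items miss at least $\frac78|R^*|\ge3\epsilon n$ elements, so the circuit always rejects. The original depth is thus at least $rT-O(1)$. Taking $c$ small makes $T$ large enough to absorb the additive constant. □

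For polynomial $s$, the condition involving $s$ holds whenever $\alpha\ge2^{\sqrt{\log n\log\log n}}$.

**Corollary 3.3.** *For $2^{\sqrt{\log n\log\log n}}\le\alpha\le n^c$, the optimal depth of randomized polynomial-size circuits that $\alpha$-approximate set cover is $\Theta((\log n/\log\alpha)^2)$. The lower bound also holds for estimating the integral or fractional optimum. Hence, for suitable constants $d_0,c'>0$ and all $d_0\le d\le c'\log n/\log\log n$, the best ratio in depth $d$ is $n^{\Theta(1/\sqrt d)}$.*

*Proof.* In Theorem 3.1, a Yes instance has optimum at most $k$, and a No instance has fractional optimum at least $8\alpha k$. An approximate cover or an approximate value separates the two cases with constant extra depth. Take $T$ as in the previous proof and $r=T$.

For the upper bound, apply Theorem 2.2 with $\alpha/2$ and $\epsilon=1/(2n)$, for all powers of two $k\le2n$ in parallel. Among the results that cover everything, output the one with the smallest $k$. □

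### 3.1 The Hard Instances

Fix the parameters of Theorem 3.1 and set

$$\eta=L^{-2},\quad q=L^{-10},\quad\beta=L^{-40},\quad\delta=\beta^{T+1},\quad\rho=\frac{\delta}{\alpha L^5},\quad\lambda=(\rho\delta)^2,$$

$$\Delta=n^{1/3},\qquad\pi=\frac{4rL}{\Delta\delta},\qquad k=\lceil2\pi n\rceil .$$

We have $\delta\ge\Lambda^{-80}$, $\rho\ge\Lambda^{-85}$, $\lambda\ge\Lambda^{-330}$ and $\Delta\ge\Lambda^{333(r+T)}$. Together with the hypothesis of the theorem, these give

$$rT\le L,\qquad4L^3\le n^{1/20},\qquad\pi\le\lambda^{r-1}\rho^{2T},\qquad\Delta\lambda^{r-1}\rho\ge L^{20}.\tag{1}$$

**The host graph.** Split the items into $r$ *colors* of nearly equal size. Fix a bipartite graph $\Gamma$ between items and elements with two properties.

- Every item has at most $2\Delta$ neighbors. Every element has at least $\Delta/(4r)$ neighbors of each color.
- *Sparsity:* any $u\le4L^3$ vertices span at most $2u$ edges.

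A random graph with edge probability $n^{-2/3}$ has both with high probability. The first follows from Chernoff bounds. The second fails with probability at most

$$\sum_{1\le u\le n^{1/20}}(2n)^u\,(u^2n^{-2/3})^{2u}=o(1).$$

Our instances are subsets of $\Gamma$, and all other entries of the incidence matrix are 0. We write $\Gamma[\mathcal A,R]$ for the edges between an item family $\mathcal A$ and an element set $R$. A *$p$-sample* of a set keeps each member independently with probability $p$.

**The process.** We build an edge set $B$, initially empty, in $r$ phases. All vertices start alive, and $R$ denotes the live elements. During phase $i$, the live items of color $i$ form the *active* family $\mathcal A$. Those of later colors form the *waiting* family $\mathcal W$. An item $v$ has rate $\rho_v=\rho$ if it is active and $\rho_v=1$ if it is waiting. A phase has three parts.

1. **Start.** Let $X$ consist of $\Gamma[\mathcal A,R]$ and a $\rho$-sample of $\Gamma[\mathcal W,R]$.
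2. **Mask steps.** Repeat the following $T$ times.
   - Choose an $\eta$-sample of $R$, and call its members *hubs*.
   - Add each edge $ve\in X$ to $B$ independently, with probability $q$ if $e$ is a hub and $q\rho_v/2$ otherwise.
   - Remove the hubs from $R$. Keep each item $v$ alive independently with probability $\rho_v^2$.
   - Replace $X$ by a $\beta$-sample of its edges between live vertices.
3. **Zoom** (only if $i<r$). Let $E$ be a fresh $\delta$-sample of $\Gamma[\mathcal A,R]$. Let $R'$ and $\mathcal W'$ be $\lambda$-samples of $R$ and $\mathcal W$. Add to $B$ the edges of $E$ whose element is outside $R'$. Only $R'$ and $\mathcal W'$ stay alive.

At the end, let $R^*=R$ and $x^{\rm no}=B$. Let $x^{\rm yes}$ be $B$ together with a $\beta$-sample of the final $X$.

Informally, a large active item can be recognized only after the previous hubs have been discounted. The next hubs can be recognized only by their frequency among those items. This takes $T$ alternations per color. Meanwhile the later colors keep their structure on a small hidden part of the universe, so work on them cannot begin early.

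**Lemma 3.4.** *With probability $1-o(1)$, $x^{\rm yes}$ is a Yes instance and $x^{\rm no}$ is a No instance.*

*Proof.* The *fate* of a vertex is the moment at which it is removed, if any. Fates are independent. Given all fates, the edges evolve independently.

*The Yes instance.* Call an item of color $i$ *deep* if it survives the mask steps of phase $i$. This has probability $\lambda^{i-1}\rho^{2T}\ge\pi$. Thinning the deep items therefore gives a family $O$ that contains each item independently with probability $\pi$. With high probability $|O|\le k$.

Condition on the fate of an element $e$. Let $i$ be the phase in which it is removed, with $i=r$ if $e\in R^*$. Consider an edge of $\Gamma$ from $e$ to a deep item of color $i$. If $e$ is a hub of the $j$th mask step, this edge is in $x^{\rm yes}$ with probability at least $\beta^{j-1}q\ge\delta$. If $e$ is removed by the zoom or lies in $R^*$, the probability is again at least $\delta$. So $O$ misses $e$ with probability at most $\exp(-\pi\delta\Delta/(4r))=e^{-L}$. A union bound shows that $O$ covers everything.

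*The No instance.* An element lies in $R^*$ with probability $\nu=\lambda^{r-1}(1-\eta)^{rT}\ge0.99\lambda^{r-1}$. With high probability, $|R^*|\ge0.9\nu n\ge\frac78\lambda^{r-1}n$.

An edge at an element of $R^*$ enters $B$ with probability at most $\rho$ per phase. For an active item the probability is at most $Tq\rho/2$, and for a waiting item the edge must first enter $X$. Given its own fate, an item therefore contains at most $2\Delta\nu r\rho$ elements of $R^*$ in expectation. By (1) and a Chernoff bound, with high probability no item contains more than $4\Delta\nu r\rho$ of them. As $k\le3\pi n$,

$$8\alpha k\cdot4\Delta\nu r\rho\le384\,r^2L^{-4}\,\nu n\le|R^*|.$$

Finally, the first mask step leaves a given element isolated with probability at most $\exp(-q\rho\Delta/(8r))\le e^{-L}$. □

### 3.2 Analysis

Fix a deterministic circuit of size at most $s$. The *height* of a gate is its largest distance from an input. For each gate and each prefix of its input list, call the AND or OR of that prefix a *node*, and give it the height of the gate. There are at most $s$ nodes, and they include the gates. They can be ordered by height so that each is a function of at most two earlier nodes or variables.

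For $B,X\subseteq\Gamma$, call the pair $(B,X)$ **$(h,\sigma)$-simple** if, for every node $g$ of height at most $h$, the function

$$y\mapsto g(B\cup y),\qquad y\subseteq X,$$

has degree at most $\sigma$ as a real multilinear polynomial. Fixing variables cannot raise the degree. So simplicity passes from $(B,X)$ to $(B\cup M,Y)$ for any $M,Y\subseteq X$.

We use the theorem of Nisan and Smolensky that a Boolean function of degree $\sigma$ has a decision tree of depth at most $2\sigma^4$ (see [7]). In particular, degree $L^2$ gives depth at most $L^9$.

**Lemma 3.5.** *If $(B,X)$ is $(h,L^2)$-simple before a mask step, then it is $(h+1,L^2)$-simple afterwards, except with probability $2s2^{-L^2}$.*

**Lemma 3.6.** *Suppose that a phase begins with $(B,\Gamma[\mathcal A\cup\mathcal W,R])$ being $(h,L)$-simple.*

*(a) After its mask steps, $(B,X)$ is $(h+T,L^2)$-simple, except with probability $2^{-L^2/2}$.*

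*(b) After its zoom, $(B,\Gamma[\mathcal W',R'])$ is $(h+T,L)$-simple, except with probability $2s2^{-L}$.*

Part (b) is what makes the two loop lengths multiply. It gives simplicity on the *entire* host graph between the surviving vertices, although the mask steps used only a thin sample of the edges at waiting items. The next phase can thus start afresh. We finish the theorem before proving the lemmas.

**Proof of Theorem 3.1.** Let the circuit have depth at most $rT$. The first phase begins with a $(0,L)$-simple pair, since there are no nodes of height 0. Apply Lemma 3.6(b) to the first $r-1$ phases and Lemma 3.6(a) to the last. Except with probability $2rs2^{-L}+2^{-L^2/2}=o(1)$, the final pair $(B,X)$ is $(rT,L^2)$-simple.

In that case, the output on $B\cup y$ is computed by a decision tree of depth $L^9$ over $y\subseteq X$. A $\beta$-sample of $X$ meets the path followed by $y=\emptyset$ with probability at most $\beta L^9=o(1)$. So the circuit gives the same answer on $x^{\rm yes}$ and $x^{\rm no}$ with probability $1-o(1)$.

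The instances do not depend on the circuit, so the same holds for a randomized circuit. By Lemma 3.4, it cannot be correct with probability $2/3$ in both cases. □

### 3.3 Transferring Simplicity

The next lemma carries low degree from one random set of variables to another. It only needs to compare the probabilities of small patterns.

Since $|\Gamma|\le s^2$, the number of subsets of $\Gamma$ with at most $2\sigma$ edges is at most

$$(|\Gamma|+1)^{2\sigma}\le2^{\sigma L/2}.\tag{2}$$

**Lemma 3.7.** *Let $\sigma,D$ be positive integers. Let $B,Y,X'$ be random subsets of $\Gamma$, and let $\mathcal F$ be random data that determine $B$. Assume the following.*

*(i) For each node $g$ of height at most $h$, except with probability $2^{-\sigma L/2}$, some decision tree of depth $D$ computes $g(B\cup y)$ for all $y\subseteq Y$ with $|y|\le2\sigma$.*

*(ii) For every $H\subseteq\Gamma\setminus B$ with $|H|\le2\sigma$,*

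$$\Pr[H\subseteq X'\mid\mathcal F]\le(4D)^{-|H|}\Pr[H\subseteq Y\mid\mathcal F].$$

*Then $(B,X')$ is $(h,\sigma)$-simple, except with probability $2s2^{-\sigma}$.*

*Proof.* Call $H$ a *monomial of $g$* if

$$\sum_{y\subseteq H}(-1)^{|H\setminus y|}\,g(B\cup y)\ne0 .$$

This sum is the coefficient of $H$ in the polynomial of $y\mapsto g(B\cup y)$, on any set of variables that contains $H$. It is determined by $\mathcal F$, and it vanishes if $H$ meets $B$.

Suppose that $(B,X')$ is not simple, and take the first node whose degree exceeds $\sigma$. It is a function of two functions of degree at most $\sigma$, so its degree is at most $2\sigma$. Hence $X'$ contains a monomial of this node with size in $(\sigma,2\sigma]$.

A decision tree of depth $D$ has at most $\binom Dj$ leaves whose paths contain exactly $j$ ones. The indicator of such a leaf has at most $\binom D{m-j}$ monomials of size $m$. The tree thus has at most $\binom{2D}m\le(2D)^m$ monomials of size $m$.

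Fix a node and $m\le2\sigma$. By (i) and (2), the expected number of its size-$m$ monomials inside $Y$ is at most $(2D)^m+1$. By (ii), the expected number inside $X'$ is at most $(4D)^{-m}((2D)^m+1)\le2^{1-m}$. Sum over $\sigma<m\le2\sigma$ and over the nodes. □

**Proof of Lemma 3.6.** Condition on the state at the beginning of the phase. The initial $X$ lies in $\Gamma[\mathcal A\cup\mathcal W,R]$, so $(B,X)$ is $(h,L^2)$-simple. Part (a) follows from $T$ applications of Lemma 3.5, because $2Ts2^{-L^2}\le2^{-L^2/2}$.

For (b), consider the moment after the mask steps. Let $\mathcal F$ consist of $B$ and the fates decided so far. It does not include $X$. We apply Lemma 3.7 at height $h+T$ with

$$\sigma=L,\qquad D=L^9,\qquad Y=X,\qquad X'=E\cup\Gamma[\mathcal W',R'].$$

Condition (i) follows from (a).

For (ii), it suffices to consider $H=H_1\cup H_2$ disjoint from $B$, where $H_1\subseteq\Gamma[\mathcal A,R]$ and $H_2\subseteq\Gamma[\mathcal W,R]$. Given the fates, an edge of $H_1$ stays in $X$ and out of $B$ with probability at least $\beta^T(1-q)^T\ge\beta^T/2$. For an edge of $H_2$ the bound is $\rho\beta^T/2$. Conditioning on absence from $B$ can only increase these probabilities, and edges remain independent. Thus

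$$\Pr[H\subseteq Y\mid\mathcal F]\ge(\beta^T/2)^{|H|}\rho^{|H_2|}.$$

By sparsity, $H_2$ touches at least $|H_2|/2$ vertices, and all of them must survive the zoom. Thus

$$\Pr[H\subseteq X'\mid\mathcal F]\le\delta^{|H_1|}\lambda^{|H_2|/2}=\delta^{|H|}\rho^{|H_2|}.$$

The ratio is at most $(2\beta)^{|H|}\le(4D)^{-|H|}$. So $(B,X')$ is $(h+T,L)$-simple with the stated probability. The zoom moves part of $E$ into $B$ and discards the rest of $E$, which preserves simplicity. □

### 3.4 A Switching Lemma for One Mask Step

Fix $X\subseteq\Gamma$ and the rates $\rho_v\in(0,1]$, and let $\gamma=L^{-12}$. We generate the hubs and the added edges from a richer experiment $\omega$, with independent coordinates.

- Each element is a *hub* with probability $\eta$, *free* with probability $\gamma$, and neither otherwise.
- Each item $v$ is *free* with probability $\gamma\rho_v^2$.
- Each edge $a=ve\in X$ has bits $z_a$ and $b_a$, with $\Pr[z_a=1]=q$ and $\Pr[b_a=1]=\rho_v/2$.

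Define

$$M=\{a=ve:\ z_a=1,\text{ and either }e\text{ is a hub or }b_a=1\},$$

$$Y=\{a=ve:\ z_a=1,\ b_a=0,\text{ and both }v\text{ and }e\text{ are free}\}.$$

The hubs and $M$ are distributed exactly as the hubs and the added edges of a mask step. The set $Y$ is used only in the analysis.

**Lemma 3.8.** *Let $\varphi$ be a DNF over $X$ whose terms have at most $L^9$ literals. There are decision trees $\mathcal T_\omega$ over $Y$, of depth at most $6L^3$, such that for each fixed $y\subseteq X$,*

$$\Pr_\omega\big[\mathcal T_\omega(y\cap Y)\ne\varphi(M\cup(y\cap Y))\big]\le2^{-L^3}.$$

*Proof.* Discard contradictory terms and order the remaining ones.

*The tree.* It keeps a set $K$ of opened vertices, initially empty, and queries all edges of $Y$ inside $K$. Call an edge $a=ve$ *pending* if $z_a=1$, $b_a=0$, $e$ is free, and some free endpoint of $a$ lies outside $K$. The value of every other edge in $M\cup(y\cap Y)$ is determined by $\omega$ and the queries.

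A stage finds the first term that is not falsified by a non-pending edge. If there is no such term, the tree outputs 0. If the term has no pending edge, the tree outputs 1. Otherwise, let $J$ be the nonempty set of unopened free endpoints of its pending edges.

If the total size of the sets $J$, including this one, reaches $L^3$, the tree aborts with an arbitrary output. If not, it opens $J$, and then opens every item with at least three $\Gamma$-neighbors among the opened elements.

When $u$ elements are open, at most $2u$ items have three such neighbors. Indeed, $2u+1$ of them would give $6u+3$ edges on $3u+1$ vertices, against sparsity. So $|K|\le3L^3$, and the tree makes at most $6L^3$ queries. It is correct unless it aborts. We bound the probability of aborting on $y$ by an encoding.

*Encoding.* Given an aborting $\omega$, form $\omega'$ by making these changes for the term of each stage, including the last.

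1. Turn the elements of $J$ into hubs, and make the items of $J$ non-free.
2. Set $z_a=0$ for each pending edge that occurs negatively in the term.
3. Set $b_a=1$ for each pending edge that occurs positively and whose element was open before this stage.

The item of an edge in rule 3 belongs to $J$. It was unopened, so it has at most two edges to previously opened elements. After a stage, no edge of its term is pending. Different stages therefore change different coordinates.

For each stage, a *record* lists the positions in the term of the vertices of $J$ and of the edges in rule 2. For each item of $J$, it also says which of its at most two eligible edges were changed by rule 3.

*Decoding.* We claim that $\omega'$, the record and the fixed $y$ determine $\omega$. Suppose that the changes of the earlier stages have been undone and the current $K$ is known. The remaining changes affect only free vertices outside $K$ and bits of edges that were pending at this stage.

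Consider an edge that was not pending at this stage. Its bits are unchanged, and one of the following holds.

- It has $z_a=0$ or $b_a=1$, so its bits fix its value.
- Its element is not free, so the element is unchanged and the state of the item is irrelevant.
- It has no free endpoint outside $K$, so neither endpoint is changed.

In each case the edge is still non-pending and has the same value. Hence all earlier terms are still falsified. Rules 1–3 satisfy every literal of this stage's term that was pending, so this term is not falsified. The decoder finds it as the first unfalsified term, reads the record, undoes the changes and updates $K$. This proves the claim.

*Counting.* The ratio $\Pr[\omega]/\Pr[\omega']$ is a product of the following factors.

- Each element of a set $J$ contributes $\gamma/\eta=L^{-10}$.
- Each item $v$ of a set $J$, together with its edges from rule 3, contributes at most $2\gamma\rho_v^2(2/\rho_v)^2=8\gamma$.
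- Each edge from rule 2 contributes $q/(1-q)$.

Give every vertex of every $J$ an extra factor of 2. This multiplies the weight of an aborting $\omega$ by at least $2^{L^3}$. An item has at most four options under rule 3, and $32\gamma\le L^{-10}$. A term has at most $2L^9$ endpoints. The possible records of one stage thus have total weight at most

$$\left((1+2L^{-10})^{2L^9}-1\right)(1-q)^{-L^9}=O(1/L)\le\tfrac12 .$$

Summing over $\omega'$ and over the number $j\ge1$ of stages gives $2^{L^3}\Pr[\text{abort}]\le\sum_{j\ge1}2^{-j}=1$. □

**Proof of Lemma 3.5.** Fix $B$ and $X$ before the step. On inputs $B\cup y$ with $y\subseteq X$, each gate of height at most $h$ has a decision tree of depth $L^9$. So each node of height at most $h+1$, or its negation, is a DNF over $X$ with terms of at most $L^9$ literals.

Generate the hubs and $M$ from $\omega$. Generate the new set $X'$ as the mask step prescribes, with fresh coins. Let $\mathcal F$ consist of the hubs and $M$. We apply Lemma 3.7 at height $h+1$ to the sets $B\cup M$, $Y$ and $X'$, with $\sigma=L^2$ and $D=6L^3$.

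By Lemma 3.8 and (2), the tree for a given node errs on some set of at most $2L^2$ edges with probability at most $2^{L^3/2}2^{-L^3}=2^{-\sigma L/2}$. This is condition (i).

For (ii), it suffices to consider $H\subseteq X\setminus M$ touching no hub. Let $w$ be the product of $\rho_v^2$ over the items that $H$ touches. Then

$$\Pr[H\subseteq X'\mid\mathcal F]=\beta^{|H|}w .$$

Given $\mathcal F$, each element of $H$ is free with probability at least $\gamma$. Each item $v$ is free with probability $\gamma\rho_v^2$. Each edge has $(z_a,b_a)=(1,0)$ with probability at least $q/2$. These events are independent, and $H$ touches at most $|H|$ vertices on each side. Hence

$$\Pr[H\subseteq Y\mid\mathcal F]\ge(\gamma^2q/2)^{|H|}w .$$

The ratio is at most $(2L^{-6})^{|H|}\le(4D)^{-|H|}$, and Lemma 3.7 completes the proof. □

## 4 CONCLUSIONS

For $2^{\sqrt{\log n\log\log n}}\le\alpha\le n^c$ and $1/n\le\epsilon\le1/4$, we determined up to a constant factor the depth that polynomial-size circuits need for bicriteria coverage on incidence matrices. It is the number of gap-reducing rounds in [11] times the cost of resolving overlaps within one round. For set cover this gives the optimal ratio $n^{\Theta(1/\sqrt d)}$ in the corresponding range of depths.

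Our proof does not determine the trade-off for smaller $\alpha$. It also does not apply to circuits with exact counting gates.

## REFERENCES

[1] M. Ajtai. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, DIMACS Series 13, 1993.

[2] S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

[3] S. Assadi and J. Sundaresan. Settling the pass complexity of streaming set cover. arXiv:2610.01007, 2026.

[4] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. In *STOC*, 2018.

[5] P. Beame. Lower bounds for recognizing small cliques on CRCW PRAM's. *Discrete Applied Mathematics*, 29(1), 1990.

[6] B. Berger, J. Rompel, and P. W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. In *FOCS*, 1989.

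[7] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

[8] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[9] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM Journal on Computing*, 13(2), 1984.

[10] Y. Chen and J. Flum. Some lower bounds in parameterized AC⁰. arXiv:1606.08014, 2016.

[11] A. Epasto, V. Mirrokni, and M. Zadimoghaddam. Bicriteria distributed submodular maximization in a few rounds. In *SPAA*, 2017.

[12] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *Journal of the ACM*, 63(2), 2016.

[14] F. Kuhn and R. Wattenhofer. Constant-time distributed dominating set approximation. In *PODC*, 2003.

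[15] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[16] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *STOC*, 1993.

[17] A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

[18] B. Rossman. On the constant-depth complexity of k-clique. In *STOC*, 2008.

[19] T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *Journal of the ACM*, 65(6), 2018.

[20] L. Stockmeyer. The complexity of approximate counting. In *STOC*, 1983.

[21] L. Stockmeyer and U. Vishkin. Simulation of parallel random access machines by circuits. *SIAM Journal on Computing*, 13(2), 1984.

[22] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. *Parallel Processing Letters*, 8(4), 1998.
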